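# THE BASIC SOLUTION THEOREM OF LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*A short, self-contained proof is given of Swarup's theorem that a ratio of two affine functions, if it has a maximum on a bounded set $AX=b$, $X\geq 0$, takes that maximum at a basic feasible solution. The proof uses no change of variables, no compactness argument, and no theorem of linear programming or convexity. It puts no restriction on the matrix or on the sign of the denominator. For a positive denominator and a matrix of full row rank, the same identity yields the simplex optimality test.*

THIS note concerns the following problem, studied by SWARUP[1]:

$$
\begin{aligned}
&\text{maximize} && R(X)=N(X)/D(X),\\
&\text{subject to} && AX=b,\quad X\geq 0,
\end{aligned}\tag{1}
$$

where

(i) $A$ is a real $m\times n$ matrix with columns $a_1,\dots,a_n$,

(ii) $N(X)=c'X+\alpha$ and $D(X)=d'X+\beta$, a prime denoting transposition,

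(iii) the set $S$ of feasible solutions is bounded,

and (iv) the set $S_0=\{X\in S: D(X)\neq 0\}$, over which $R$ is maximized, is not empty.

A feasible solution is *basic* if the columns belonging to its positive components are linearly independent. When $A$ has rank $m$ these columns extend to a basis, so this is the usual notion. Swarup's Theorem 1 says that the maximum in (1) is taken at such a solution. He supposes every $m$ columns of $A$ to be independent. He requires $D>0$ only later, for his algorithm, so a proof at full strength must allow $D$ to vanish or change sign.

The usual proofs reduce the theorem to a result on linear programs or on polytopes.

*By transformation.* Swarup passes to the two linear programs of CHARNES AND COOPER.[2] He needs their lemma on the positivity of the added variable, their correspondence between optima, the basic solution theorem of linear programming, and a transfer of bases back to (1).

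*By a parameter.* For $D>0$ one can use the device of ISBELL AND MARLOW[3] and DINKELBACH.[4] A maximum $\lambda$ exists by compactness, and the basic solution theorem of linear programming is then applied to $N-\lambda D$.

*By averaging.* For $D>0$ the value of $R$ at a convex combination of points is a weighted mean of its values at those points. This is closely related to the monotonicity along segments used by MARTOS[5]; a version for nonnegative numerator and denominator is Lemma 28 of PAREKH AND THOMPSON.[6] One must then show that $S$ is the convex hull of its extreme points and that these are the basic feasible solutions.

The last two arguments are brief because the result quoted in each already contains the passage to a basic solution. Our purpose is to show that the reduction can be omitted. The classical step of removing one positive variable, by which the linear theorem is itself proved,[7,8] applies directly to the ratio. The complete proof is then that of the linear case, together with one check on the denominator, and the check is unnecessary when $D>0$ on $S$. It is in this sense, with all supporting results counted, that the proof is simpler than the three above.

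EVERYTHING rests on one identity. Let $X,Y\in S_0$ and $z=R(X)$. The affine function $N-zD$ vanishes at $X$, so its value at $Y$ is $(c-zd)'(Y-X)$. Division by $D(Y)$ gives

$$
R(Y)-R(X)=\frac{(c-zd)'(Y-X)}{D(Y)}.\tag{2}
$$

**THEOREM 1.** *Under* (i)–(iv), *suppose that either*

(a) *$D$ has no zero on $S$, or*

(b) *$R$ is bounded above on $S_0$.*

*Then $R$ has a maximum on $S_0$, and takes it at a basic feasible solution.*

Condition (b) holds whenever a maximum exists, so Swarup's theorem is included.

*Proof.* Let $X\in S_0$ be nonbasic and put $z=R(X)$. Changing the signs of both $N$ and $D$ if necessary, we may take $D(X)>0$. Since $X$ is not basic, there is an $h\neq 0$ with $Ah=0$ and with $h_j=0$ wherever $x_j=0$. Put $g=(c-zd)'h$, and choose the sign of $h$ so that

$$
g>0,\qquad\text{or}\qquad g=0\ \text{ and }\ d'h\geq 0.\tag{3}
$$

Some $h_j$ is negative, for otherwise the bounded set $S$ would contain the ray $X+\theta h$, $\theta\geq 0$. Let

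$$
\theta_0=\min\{x_j/(-h_j): h_j<0\}>0,\qquad Y=X+\theta_0h.
$$

The segment from $X$ to $Y$ lies in $S$, and $Y$ has fewer positive components than $X$.

The denominator stays positive on this segment. If $g=0$, this follows from $d'h\geq0$. If $g>0$, a zero of $D$ on the segment would violate (a). It would also violate (b), because by (2)

$$
R(X+\theta h)=z+\theta g/D(X+\theta h),
$$

which tends to $+\infty$ as the zero is approached from $X$. Hence $Y\in S_0$, and (2) gives $R(Y)\geq R(X)$.

After at most $n$ such steps, any point of $S_0$ is replaced by a basic solution in $S_0$ whose value is at least as large. There are only finitely many basic solutions, since independence of the columns determines each from the positions of its positive components. The best of those in $S_0$ therefore maximizes $R$. ∎

## ALGORITHM

Identity (2) also justifies Swarup's simplex procedure. In this section we assume, besides (i)–(iv), that *$A$ has rank $m$ and $D>0$ on $S$.*

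Let $X$ be a basic feasible solution with basis matrix $B$ and value $z$, and let $c_B$, $d_B$ be the basic parts of $c$, $d$. For each column $a_j$ outside the basis put $u_j=B^{-1}a_j$, with entries $u_{ij}$. Let $h^j$ be the vector having $-u_j$ in the basic positions, $1$ in position $j$, and $0$ elsewhere. Then $Ah^j=0$, and Swarup's test quantity is

$$
\Delta_j=D(X)(c_j-c_B'u_j)-N(X)(d_j-d_B'u_j)=D(X)\,(c-zd)'h^j.
$$

For every $Y\in S$ we have $Y-X=\sum_j y_jh^j$, the sum running over the nonbasic indices. Indeed, the difference of the two sides is annihilated by $A$ and vanishes outside the basis, and $B$ is nonsingular. Thus (2) becomes

$$
R(Y)-R(X)=\frac{\sum_j\Delta_j\,y_j}{D(X)\,D(Y)}.\tag{4}
$$

If every $\Delta_j\leq 0$, then (4) shows that no feasible $Y$ is better than $X$.

Suppose instead that some $\Delta_j>0$. Since $S$ is bounded, $h^j$ has a negative component; that is, some $u_{ij}>0$. Let

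$$
\theta=\min\{x_{Bi}/u_{ij}:u_{ij}>0\}
$$

be attained at $i=r$. As $u_{rj}\neq 0$, putting $a_j$ in place of the $r$th column of $B$ gives another basis, and its basic solution is the feasible point $Y=X+\theta h^j$. By (4) the value rises by $\theta\Delta_j/[D(X)D(Y)]\geq0$. The rise is strict if $X$ is nondegenerate, that is, if all $x_{Bi}>0$. When every rise is strict, none of the finitely many bases can recur.

We have proved the following.

**THEOREM 2.** *Let $S$ be nonempty and bounded, let $A$ have rank $m$, and let $D>0$ on $S$. A basic feasible solution with all $\Delta_j\leq0$ is optimal, whether or not it is degenerate. If no basic feasible solution is degenerate, repeated exchanges with $\Delta_j>0$ lead from any feasible basis to such a solution in finitely many steps.*

## NUMERICAL EXAMPLE

With slack variables included, the example of reference 1 is

$$
\begin{aligned}
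&\text{maximize} && (5x_1+3x_2)/(5x_1+2x_2+1),\\
&\text{subject to} && 3x_1+5x_2+x_3=15,\\
&&& 5x_1+2x_2+x_4=10,\qquad X\geq0.
\end{aligned}
$$

Table I follows the proof of Theorem 1 from the nonbasic point $(1,1,7,3)$.

**TABLE I**

| $X$ | $z$ | $h$ | $g$ | $\theta_0$ |
|---|---|---|---|---|
| $(1,\ 1,\ 7,\ 3)$ | $1$ | $(0,\ 1,\ -5,\ -2)$ | $1$ | $7/5$ |
| $(1,\ 12/5,\ 0,\ 1/5)$ | $61/54$ | $(-5,\ 3,\ 0,\ 19)$ | $295/54$ | $1/5$ |
| $(0,\ 3,\ 0,\ 4)$ | $9/7$ | | | |

In general the basic solution so reached need not be optimal. Here it is, since (4) reads

$$
R(Y)-\frac97=-\frac{59y_1+3y_3}{35\,D(Y)}\leq 0.
$$

To see the use of the second alternative in (3), take $R=x_1/(x_1+x_2)$ on $x_1+x_2+x_3=1$, $X\geq0$. Here (b) holds and (a) fails. At $(1/2,0,1/2)$ both directions $\pm(1,0,-1)$ have $g=0$. Rule (3) leads to the optimum $(1,0,0)$ and avoids $(0,0,1)$, where $R$ is undefined. On the same set $R=1/x_1$ satisfies neither (a) nor (b), and has no maximum.

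## ACKNOWLEDGMENT

The results are due in substance to Swarup[1] and, earlier, to Martos,[5] who also considered vanishing denominators. Removing a variable along a linear dependence is the device of Carathéodory's theorem. Its use for a linear objective, as in HADLEY[7] or Lemma 4.4 of FORSGREN AND WRIGHT,[8] is the closest model for the proof of Theorem 1. The function $N-zD$ comes from references 3 and 4, and the computation leading to (4) is standard in the fractional simplex method.[9]

Only the arrangement of these ideas into one direct proof, valid for denominators of any sign, is offered as a contribution. References 3–5, 7, and 9 are credited from recollection and secondary accounts, and it cannot be excluded that so elementary an arrangement has appeared before.

## REFERENCES

1. K. SWARUP, "Linear Fractional Functionals Programming," *Opns. Res.* **13,** 1029–1036 (1965).
2. A. CHARNES AND W. W. COOPER, "Programming with Linear Fractional Functionals," *Naval Res. Log. Quart.* **9,** 181–186 (1962).
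3. J. R. ISBELL AND W. H. MARLOW, "Attrition Games," *Naval Res. Log. Quart.* **3,** 71–93 (1956).
4. W. DINKELBACH, "On Nonlinear Fractional Programming," *Management Sci.* **13,** 492–498 (1967).
5. B. MARTOS, "Hyperbolic Programming," *Naval Res. Log. Quart.* **11,** 135–155 (1964); Hungarian original, 1960.
6. O. PAREKH AND K. THOMPSON, "Beating Random Assignment for Approximating Quantum 2-Local Hamiltonian Problems," arXiv:2012.12347 (2020).
7. G. HADLEY, *Linear Programming*, Addison-Wesley, 1962.
8. A. FORSGREN AND M. H. WRIGHT, "An Elementary Proof of Linear Programming Optimality Conditions without Using Farkas' Lemma," arXiv:1407.1240 (2014).
9. E. B. BAJALINOV, *Linear-Fractional Programming: Theory, Methods, Applications and Software*, Kluwer, 2003.
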